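# On the Approximation Threshold of the Minimum Committee Problem for Nearly Uniformly Distributed Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a system of $m=2k+n-1$ strict homogeneous linear inequalities in general position in $\mathbb Q^n$ whose feasible subsystems have at most $k+n-1+t$ inequalities. Khachay's algorithm finds a minimum committee of this system if $t=0$, and in general has approximation ratio about $1+2t/(n-1)$. We study how far these results can be improved when $n$ and $t$ are constants. We show that the problem is NP-hard already for $t=1$, in every fixed dimension $n\ge3$. We also show that, unless $P=NP$, its approximation threshold is $1+(2-o(1))\,t/(n-1)$ as $t\to\infty$ with $t=o(n^{1+\alpha})$, where $\alpha>0$ is an absolute constant.

**Key Words.** Minimum Committee Problem, linear inequalities, uniformly distributed systems, fixed dimension, NP-hardness, approximation threshold.

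## Introduction

A committee of a system of inequalities is a finite sequence of points such that every inequality holds for more than half of them. Committees serve as generalized solutions of inconsistent programs and as voting rules in pattern recognition. In both uses a short committee is preferable.

Khachay [1] proved that the Minimum Committee problem for linear inequalities (MCLE) is NP-hard and analyzed an approximation algorithm for it (see also [2]). The accuracy of this algorithm depends on the amount $t$ by which the greatest feasible subsystem exceeds its least possible size. We call $t$ the *excess*. The algorithm is exact for $t=0$, that is, for uniformly distributed systems, and has ratio about $1+2t/(n-1)$ in dimension $n$.

The algorithm does not search for large feasible subsystems. In a fixed dimension all maximal feasible subsystems can be listed in polynomial time, so one might expect to do much better. Earlier work leaves this open. The problem is polynomially solvable for $n=2$ [3]. Its affine separation version is NP-hard [4] and MAX-SNP-hard [5] in fixed dimension, but these statements involve no bound on the excess.

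We prove two lower bounds for fixed $n$ and $t$.

1. Unless $P=NP$, exact solvability does not extend to any positive excess, in any dimension $n\ge 3$ (Theorem 3).
2. Unless $P=NP$, the term $2t/(n-1)$ is asymptotically optimal, including the constant 2, when $t\to\infty$ and $t=o(n^{1+\alpha})$ (Theorem 4).

Several known ideas are used. The first reduction uses a moment curve with one power omitted, as in Erickson [6]. The second uses thin pairs of inequalities, as in Megiddo [7], and the linear encoding of Label Cover from Arora, Babai, Stern and Sweedyk [8]. Its amplification by signs is related to that of Charikar, Newman and Nikolov [9]. Lemma 5 is a quantitative form of the union construction of Lawrence and Weinberg [10].

## 1 Minimum Committee problem with bounded excess

Write $[m]=\{1,\dots,m\}$ and $z_+=\max\{z,0\}$, and let $\|\cdot\|$ be the maximum norm. Consider the system
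$$(a_j,x)>0\qquad(j\in[m]),\qquad a_j\in\mathbb Q^n. \tag{1}$$
It is in *general position* if any $n$ of the vectors $a_j$ are linearly independent. If, in addition, $m=2k+n-1$, then its greatest feasible subsystem has $k+n-1+t$ inequalities for some integer $t\ge0$, the *excess*.

**The MCLE$(n,t)$ problem:**

> The numbers $n\ge3$ and $t\ge0$ are fixed. Given a system (1) in general position, with $m=2k+n-1$ and excess at most $t$, find a committee with the least number of elements.

**Theorem 1** ([1, Theorem 11]). *A polynomial time algorithm finds a committee of at most $2\lceil k/(n-1)\rceil+1$ elements for MCLE$(n,t)$. Its approximation ratio is at most*
$$\frac{2\lceil k/(n-1)\rceil+1}{2\lceil (k-t)/(2t+n-1)\rceil+1}.$$

The normalization $|a_j|=1$ used in [1] is immaterial. In general position the feasible subsystems depend only on the signs of the $n\times n$ minors, and these survive passing to rational unit vectors with sufficiently close directions.

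Let the *approximation threshold* $\rho(n,t)$ be the infimum of the ratios of polynomial time algorithms for MCLE$(n,t)$. Instances with bounded $m$ can be solved exactly, so Theorem 1 gives
$$\rho(n,t)\le 1+\frac{2t}{n-1}. \tag{2}$$

We call $\sigma\in\{-1,1\}^m$ a *pattern* of the vectors $a_j$ if some real $x\ne0$, its *witness*, satisfies $\sigma_j(a_j,x)\ge0$ for all $j$. Two facts follow from the definitions.

- If $\sum_j\sigma_j\le n-1+2t$ for every pattern, then the excess is at most $t$.
- A committee of $q$ elements gives $q$ patterns whose sum is at least 1 in each coordinate.

We also put $\hat\sigma_e=(\sigma_{2e-1}+\sigma_{2e})/2\in\{-1,0,1\}$.

**Lemma 1.** *Let $s_1<\dots<s_m$, let $f\neq0$ be a polynomial of degree at most $r$, and let $\sigma_j(-1)^jf(s_j)\ge0$ for all $j$. Then every initial segment of $\sigma$ has sum at most $r+1$, and $\hat\sigma_e=1$ for at most $(r+1)/2$ indices $e$.*

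*Proof.* The sequence $(-1)^j\sigma_j$ has at most $r$ sign changes. Otherwise some divided difference of $f$ of order $r+1$, which is zero, would be a sum of terms of one sign, and $f$ would have $r+2$ zeros. Thus $\sigma$ consists of at most $r+1$ alternating runs, which proves the first claim. Each $e$ with $\hat\sigma_e=1$ gives a change from minus to plus, which proves the second. ∎

## 2 Computational complexity

**The Distinct Numerical Matching (DNM) problem:**

> Given three sets $A_1,A_2,A_3$, each of $N$ distinct integers, are there $N$ triples in $A_1\times A_2\times A_3$, each with sum zero, that use every element once?

**Theorem 2** ([11]). *The DNM problem is NP-complete.*

**Theorem 3.** *The MCLE$(n,t)$ problem is NP-hard for all fixed $n\ge3$ and $t\ge1$.*

*Proof.* It suffices to treat $t=1$.

**1. Creating a gap.** Take a DNM instance, and let $\Lambda$ be an integer greater than three times the absolute value of every input number. Replace the instance by the union of $2n+1$ translates, the $l$-th of which adds $3^l\Lambda$, $3^l\Lambda$ and $-2\cdot3^l\Lambda$ to the three sets. Every zero-sum triple lies in a single translate. From now on $N$ and $A_i$ refer to the new instance. If the answer is 'No', there are fewer than $N-2n$ disjoint zero-sum triples.

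**2. The system.** Let $Z=1+\max\{|a|:a\in A_1\cup A_2\cup A_3\}$. Define the centers
$$z_i=10nZ\Big((n+1)^i-\frac1n\sum_{l=1}^n(n+1)^l\Big)\qquad(i\in[n]).$$
Their sum is zero. By uniqueness of expansions in base $n+1$, any other sum of $n$ centers, with repetitions allowed, has absolute value at least $10nZ$. Choose the following nodes:

- $z_i+a\pm1/5$, for $i\le3$ and $a\in A_i$;
- $z_i+l/(40nN)$, for $i>3$ and $l\in[2N]$;
- $n+1$ separators, namely $z_1-3Z$, $z_n+3Z$ and the midpoints of consecutive centers.

Shift all nodes by $1/(100nY)$, where $Y$ is their least common denominator. Now no $n$ nodes sum to zero. Denote the nodes by $s_1<\dots<s_m$, where $m=n(2N+1)+1$, and consider the system
$$(-1)^jf_x(s_j)>0\quad(j\in[m]),\qquad f_x(s)=x_1+x_2s+\dots+x_{n-1}s^{n-2}+x_ns^n. \tag{3}$$
If a nonzero $f_x$ has $n$ roots, they sum to zero. Hence (3) is in general position. The number $m-n+1$ is even, and by Lemma 1 the excess is at most 1.

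Call $(s_j,s_{j+1})$ the $j$-th *gap*. The separators divide the gaps into $n$ *zones* of $2N+1$ gaps each. In each zone, call the gaps in even positions *thin*, and the first and last gaps *long*. Thin gaps of consecutive zones have numbers of opposite parity. A point *serves* the $j$-th gap if it satisfies inequalities $j$ and $j+1$. Its polynomial then has a root in that gap.

We show that the answer is 'Yes' if and only if (3) has a committee of at most $2N+1$ elements.

**3. From a matching to a committee.** We form $2N+1$ lists of $n$ roots, one root per zone, and describe each root by its offset from the center. Each triple $(a_1,a_2,a_3)$ of the matching gives two lists, whose first three offsets are
$$(a_1-\theta,\ a_2,\ a_3)\qquad\text{and}\qquad(a_1+\tfrac14,\ a_2+\tfrac14,\ a_3-\tfrac12-\theta).$$
The last list has first offsets $(-Z,-Z,2Z-\theta)$. Here $\theta$ denotes the sum of the remaining offsets of the list in question.

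In a zone $i>3$, every gap contains a rational point with offset in $[0,1/(10n)]$. Distribute such points from the thin gaps among the $N$ lists of the first kind, and from the other gaps among the other $N+1$ lists. Then $0\le\theta\le1/10$, each list sums to zero, and every gap contains exactly one root. Lists of the first kind use only thin gaps, and the others use none.

Each list is the root set of some $f_x$. Its consecutive roots lie in gaps of opposite parity, so we can choose the sign of $x$ so that $x$ serves all $n$ gaps. At any other gap, $x$ satisfies exactly one of the two inequalities.

Let $\mu_j$ be the number of our points that satisfy inequality $j$, minus the number that violate it. Then $\mu_j+\mu_{j+1}=2$ for all $j$. The first inequality holds exactly for the $N+1$ points whose first gap has an odd number, so $\mu_1=1$. Hence all $\mu_j=1$, and we have a committee.

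**4. From a committee to a matching.** Two majorities intersect, so a committee serves all $n(2N+1)$ gaps. One element serves at most $n$ of them. If there are at most $2N+1$ elements, then each serves exactly $n$ gaps and no gap is served twice. Each polynomial then has $n$ simple roots with sum zero, and the consecutive gaps it serves have opposite parity.

Consider an element that serves no long gap. Each of its roots is within $Z$ of a center, so it has one root in every zone. By parity, either all or none of its gaps are thin.

At most $2n$ elements serve a long gap, and together they serve at most $2n^2$ of the $nN$ thin gaps. Hence at least $N-2n$ elements serve only thin gaps. Each of them determines a triple with $|a_1+a_2+a_3|\le 3/5+1/20+1/100<1$. These are disjoint zero-sum triples, so the answer is 'Yes'. ∎

## 3 Approximation threshold

**Theorem 4.** *There are absolute constants $\alpha,c>0$ such that, unless $P=NP$, for all $n\ge3$ and $t\ge1$,*
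$$\rho(n,t)\ge1+\frac{2(1-\delta)\,t}{n-1+\delta t},\qquad\text{where }\ \delta=c\,\min\{n,t\}^{-\alpha}.$$

If $t\to\infty$ and $t=o(n^{1+\alpha})$, then both $\delta$ and $\delta t/n$ tend to zero. Together with (2), this gives the following.

**Corollary 1.** *Unless $P=NP$, $\rho(n,t)=1+(2-o(1))\,t/(n-1)$ as $t\to\infty$ with $t=o(n^{1+\alpha})$. In particular, $\rho(n,\lfloor\lambda n\rfloor)\to1+2\lambda$ for every $\lambda>0$.*

We first obtain a hard covering problem for sparse signed matrices. We then realize the columns of such a matrix by points, in a way that leaves a committee almost no other options.

### 3.1 A signed covering problem

**The LABEL COVER problem:**

> Given a $D$-regular graph, an alphabet $\Sigma$, and maps $\pi_{e,u},\pi_{e,v}:\Sigma\to\Sigma$ for each edge $e=\{u,v\}$, find labels $a_v\in\Sigma$ such that $\pi_{e,u}(a_u)=\pi_{e,v}(a_v)$ for as many edges as possible.

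**Theorem 5** ([12, 13], see also [14]). *For every integer $H\ge2$ there are $D,|\Sigma|\le H^{O(1)}$ for which it is NP-hard to distinguish instances where all edges can be satisfied from those where at most a fraction $1/H$ can.*

The usual formulation has a bipartite graph with degrees $d_1$ and $d_2$. Replacing each vertex of degree $d_i$ by $d_i$ clones makes it regular without changing the optimal fraction.

**Lemma 2.** *There is an absolute constant $C$ such that for every integer $L\ge2$ there are integers $1\le g_0\le\Delta\le L^C$ with the following property. Consider matrices $T$ over $\{-1,0,1\}$ with $g_0N_0$ rows, all column sums equal to $g_0$, and at most $\Delta$ nonzero entries in each row and column. It is NP-hard to distinguish the cases*

- *(Yes) $Ty=\mathbf 1$ for some $0/1$ vector $y$;*
- *(No) every integer vector $y$ satisfies*
$$\sum_e\big(1-(Ty)_e\big)_+\ \ge\ \Big(1-\frac1L\Big)g_0N_0-\frac{g_0\|y\|_1}{L}. \tag{4}$$

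*Proof.* Put $\Lambda=8L^2$, $H=4L\Lambda^2$ and $Q=48L\Lambda^2$, and take an instance from Theorem 5. Let $\Omega$ be a multiset of sign vectors indexed by $\Sigma\times[Q]$ whose coordinates are unbiased and 4-wise independent. One can take $|\Omega|=O(|\Sigma|^2Q^2)$ [15].

The columns correspond to variables $y_{v,a,i}$, where $v$ is a vertex, $a\in\Sigma$ and $i\in[Q]$. For each vertex $v$, edge $e=\{v,u\}$, index $i\in[Q]$ and $s\in\Omega$, there is a row representing the form
$$\ell=w_{v,i}+S,\qquad w_{v,i}=\sum_a y_{v,a,i},\qquad S=\sum_{j\ne i}\sum_{b\in\Sigma}s_{b,j}\,\varphi_{b,j},$$
where
$$\varphi_{b,j}=\sum_{a:\,\pi_{e,v}(a)=b}y_{v,a,j}-\sum_{a:\,\pi_{e,u}(a)=b}y_{u,a,j}.$$
The signed terms cancel when summed over $\Omega$, so each column has sum $g_0=D|\Omega|$. Then $N_0$ is the number of pairs $(v,i)$, and we may take $\Delta=2Q\max\{|\Sigma|,D|\Omega|\}=L^{O(1)}$.

If a labeling satisfies all edges, use its indicator vector for every $i$. Then all $w_{v,i}=1$ and all $\varphi_{b,j}=0$, so $Ty=\mathbf 1$.

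Now suppose that at most a fraction $1/H$ of the edges can be satisfied. We may assume $\|y\|_1\le LN_0$, since otherwise (4) is trivial. Call $(v,i)$ *heavy* if $\sum_a|y_{v,a,i}|>\Lambda$. We discard three families of triples $(v,e,i)$, each forming at most a fraction $1/(4L)$ of all triples.

1. Discard a triple if $(v,i)$ or $(u,i)$ is heavy. The bound follows from Markov's inequality and regularity.
2. Discard a remaining triple if $w_{v,i}\ge1$ and $\varphi_{b,i}=0$ for all $b$. For such a triple, the supports of $y_{v,\cdot,i}$ and $y_{u,\cdot,i}$ have size at most $\Lambda$ and contain labels satisfying $e$. For fixed $i$, random labels from the supports satisfy each such edge with probability at least $\Lambda^{-2}$. So the fraction is at most $\Lambda^2/H=1/(4L)$.
3. For each $(v,e)$, let $I$ be the set of remaining indices $i$ with $w_{v,i}\ge1$. Discard these triples if $|I|\le Q/(4L)=12\Lambda^2$.

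It suffices to show that $\mathbb E\,(1-\ell)_+\ge1$ for each remaining triple, where $s$ is uniform in $\Omega$. If $w_{v,i}\le0$, this follows from $\mathbb ES=0$.

Otherwise $1\le w_{v,i}\le\Lambda$, and $S$ has at least $12\Lambda^2$ nonzero integer coefficients $\varphi_{b,j}$. Thus $\mathbb ES^2\ge12\Lambda^2$ and $\mathbb ES^4\le3(\mathbb ES^2)^2$. Hölder's inequality gives $\mathbb E|S|\ge(\mathbb ES^2/3)^{1/2}\ge2\Lambda$. Therefore
$$\mathbb E\,(1-\ell)_+\ge\mathbb E\,(-S)_+-(w_{v,i}-1)\ge\Lambda-(\Lambda-1)=1.\qquad∎$$

### 3.2 Geometric realization

Below, all dimensions are fixed. Every number called sufficiently small or large can be computed in polynomial time.

We shall twice need to move a point $h$ of a subspace $W$ slightly, so that it avoids polynomially many proper subspaces of $W$. If $w_1,\dots,w_l$ is a basis of $W$, the curve $h+\sum_i\theta^iw_i$ meets each of them at most $l$ times. So it suffices to try polynomially many small values of $\theta$, fixed in advance. We call this a *generic choice*.

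**Lemma 3.** *For a finite set of rational vectors there is a sufficiently small $\eta>0$ with the following property. Let $\mathcal B$ consist of some of these vectors and their negatives. If some $x\ne0$ satisfies $(b,x)\ge-\eta\|x\|$ for all $b\in\mathcal B$, then some $x'\ne0$ satisfies $(b,x')\ge0$ for all $b\in\mathcal B$.*

*Proof.* Scale $x$ so that $\|x\|=|x_i|=1$ for some $i$. Minimize $\zeta\ge0$ subject to $x'_i=x_i$ and $(b,x')\ge-\zeta$ for $b\in\mathcal B$. The optimum is at most $\eta$. It is also a rational number of polynomially bounded length, uniformly in $\mathcal B$. For small $\eta$ it is therefore zero. ∎

In particular, sufficiently small perturbations of a system create no new patterns.

**Lemma 4.** *Fix $\Delta$ and put $d=2\Delta+1$. Let $U$ be an $M\times V$ matrix over $\{-1,0,1\}$ with at most $\Delta$ nonzero entries per row, in which any two columns are both nonzero in at most $\kappa$ rows. In polynomial time one can construct $b_1,\dots,b_{2M}\in\mathbb Q^d$ and points $x^0,x^p,\bar x^p$ $(p\in[V])$, none orthogonal to any $b_j$, with the following properties.*

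*(a) The first coordinates of $x^0,x^p,\bar x^p$ are $-1,1,-1$. On the pair $(b_{2e-1},b_{2e})$, the signs of $x^0$ are $(-1,1)$, and the signs of $x^p$ and $\bar x^p$ add up to $(2U_{ep},0)$.*

*(b) Let $\sigma$ be a pattern with witness $x$, and suppose that $\hat\sigma$ has more than $\kappa+d$ nonzero entries. Then $x_1\ne0$, and apart from at most $\kappa+d+1$ entries, $\hat\sigma$ equals $\operatorname{sign}x_1$ times a column of $U$ on an initial segment of rows and is zero afterwards.*

*Proof.* **1. Construction.** Put $\gamma(\tau)=(1,\tau,\dots,\tau^{d-1})$. Identify a vector $h$ with the polynomial $(h,\gamma(\tau))$, and write $h'$ for its derivative. Let $S_e=\{p:U_{ep}\ne0\}$, and let $W_e$ be the space of polynomials of degree less than $d$ that vanish on $S_e$. Choose integer vectors $h_e\in W_e$ successively so that

- $h_e(0)>0$, $\operatorname{sign}h_e'(p)=U_{ep}$ for $p\in S_e$, and $h_e(p)\ne0$ for $p\in[V]\setminus S_e$;
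- $h_e$ lies in no subspace spanned by some of $h_1,\dots,h_{e-1}$, unless that subspace contains $W_e$.

This is done by Hermite interpolation, a generic choice, and clearing denominators.

We claim:

> $(*)$ A nonzero $x$ that is not proportional to any $\gamma(p)$, $p\in[V]$, is orthogonal to at most $\kappa+d$ of the vectors $h_e$.

List the vectors $h_e$ orthogonal to $x$ in order. Fewer than $d$ of them increase the rank of the list. For each of the others, $x$ is orthogonal to $W_e$, so $x$ is a combination of the $\gamma(p)$ with $p\in S_e$. Any $2\Delta$ vectors $\gamma(p)$ are independent, so this combination is the same for all these $e$. It involves at least two columns. Hence there are at most $\kappa$ such rows, and $(*)$ follows.

Choose $\xi>0$ so small that no $h_e$ has a zero in any interval $[p-\xi,p)$. For a sufficiently small $\varepsilon>0$, put
$$b_{2e-1}=h_e+\varepsilon^eh_e',\qquad b_{2e}=-h_e+\varepsilon^eh_e',$$
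$$x^0=-\gamma(0),\qquad x^p=\gamma(p),\qquad\bar x^p=-\gamma(p-\xi).$$
If $p\in S_e$, the signs of $x^p$ and $\bar x^p$ on the $e$-th pair are $(U_{ep},U_{ep})$ and $(U_{ep},-U_{ep})$. If $p\notin S_e$, they cancel. The signs of $x^0$ are $(-1,1)$. This proves (a).

**2. Proof of (b).** By the definition of the $e$-th pair,
$$\hat\sigma_e=\begin{cases}0,&\text{if }|(h_e,x)|>\varepsilon^e|(h_e',x)|,\\ \operatorname{sign}(h'_e,x),&\text{if }|(h_e,x)|<\varepsilon^e|(h_e',x)|.\end{cases} \tag{5}$$
Let $B$ bound all the numbers $\|h_e\|_1$, $\|h'_e\|_1$, $|h'_e(p)|+1$ and $\|\gamma(p)\|$. Take $\eta$ from Lemma 3 for the vectors $h_e$ and the first unit vector. Neither $B$ nor $\eta$ depends on $\varepsilon$.

Let $E=\{e:\hat\sigma_e\ne0\}$. For $\varepsilon B\le\eta$, Lemma 3 shows that the vectors $h_e$, $e\in E$, have a common nonzero orthogonal vector. By $(*)$ it is proportional to some $\gamma(p)$. Hence $\hat\sigma_e=0$ whenever $U_{ep}=0$, and only rows with $U_{ep}\ne0$ need be considered.

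Write $x=x_1\gamma(p)+z$ with $z_1=0$, so that $(h_e,x)=(h_e,z)$ for these rows. If $z=0$, then (b) follows from (5). Otherwise call such a row *exceptional* if $|(h_e,z)|\le\eta\|z\|$. By Lemma 3, the exceptional $h_e$ are orthogonal to a nonzero vector with first coordinate zero. By $(*)$ there are at most $\kappa+d$ of them.

Some row of $E$ is therefore not exceptional. For that row,
$$\eta\|z\|<|(h_e,x)|\le\varepsilon B\|x\|\le\varepsilon B\,(B|x_1|+\|z\|).$$
For small $\varepsilon$ it follows that $x_1\ne0$ and, after scaling to $|x_1|=1$, that $B\|z\|\le1/2$. Consequently, whenever $U_{ep}\ne0$, the number $(h'_e,x)$ has sign $x_1U_{ep}$ and absolute value in $[1/2,B]$. For nonexceptional rows we obtain
$$\frac{\varepsilon^e|(h'_e,x)|}{|(h_e,x)|}\in\Big[\frac{\varepsilon^e}{2B\|z\|},\ \frac{B\varepsilon^e}{\eta\|z\|}\Big].$$
For $\varepsilon<\eta/(2B^2)$, these intervals are disjoint and move to the left as $e$ grows. At most one of them contains 1, and (5) gives (b). ∎

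**Lemma 5.** *Let $c_1,\dots,c_m\in\mathbb Q^{r+1}$ and $b_1,\dots,b_m\in\mathbb Q^d$. For sufficiently large $K$, every pattern of the vectors $(c_j,K^jb_j)$ agrees with a pattern of the $c_j$ on an initial segment of $[m]$, and with a pattern of the $b_j$ on the rest.*

*Proof.* Let $(y,x)$ be a witness for $\sigma$. The claim is clear if $x=0$ or $y=0$. Otherwise let $B$ bound all $\|b_j\|_1$ and $\|c_j\|_1$, let $\eta<B$ suit Lemma 3 for both families, and put $\lambda_j=K^j\|x\|/\|y\|$.

If $\lambda_j\le\eta/B$, then $\sigma_j(c_j,y)\ge-\eta\|y\|$. If $\lambda_j\ge B/\eta$, then $\sigma_j(b_j,x)\ge-\eta\|x\|$. For $K>(B/\eta)^2$, at most one index lies between these ranges. For that index, one of $\sigma_j(c_j,y)$ and $\sigma_j(b_j,x)$ is nonnegative, so we can attach it to the corresponding segment. Apply Lemma 3 to each segment. ∎

### 3.3 Proof of Theorem 4

**1. Parameters.** Put $\nu=\min\{n,t\}$, $\alpha=1/(3C+3)$ and $L=\lfloor\nu^\alpha\rfloor$. We may assume that $\nu$ is large: for bounded $\nu$, a large $c$ makes the theorem trivial. Take $T$, $g_0$, $\Delta$ and $N_0$ from Lemma 2, and a prime $P$ with $L\Delta^2\le P\le2L\Delta^2$. Then
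$$g_0P+24\Delta\le26L\Delta^3\le\nu/L.$$
Define
$$R=\Big\lfloor\frac{2t}{g_0P+24\Delta}\Big\rfloor,\quad g=g_0PR,\quad\kappa=\Delta R,\quad N=PN_0,\quad d=2\Delta+1,\quad r=n-d-1.$$
These are positive integers, and
$$\Delta\le\kappa\le\frac gL,\qquad g+24\kappa\le2t,\qquad g\ge2t-\frac{49t}L,\qquad r\ge n-\frac tL. \tag{6}$$

**2. The matrix.** Greedily give each column $p$ of $T$ a color $\chi(p)\in\mathbb Z_P$, so that columns sharing a row have different colors. Introduce new columns $(p,i)$, $i\in\mathbb Z_P$. For each $(u,v)\in\mathbb Z_P^2$, form a *sheet*: a copy of the rows of $T$ in which column $p$ is placed at $(p,u+v\chi(p))$.

Let $U$ consist of $rN$ zero rows, followed by the $P^2$ sheets, each written $R$ times as a consecutive block. Thus $U$ has $M=(r+g)N$ rows.

Each column occurs in $PR$ sheets, counting repetitions, and has sum $g_0$ in each. An interval of rows cuts at most two sheets, so the sum of a column over any interval lies in $[-2\Delta,\,g+2\Delta]$. Two columns that share a row determine $(u,v)$, so they share at most $\kappa$ rows.

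**3. The system.** Apply Lemma 4 to $U$. After $b_{2M}$ append $g$ or $g+1$ copies of $(-1,0,\dots,0)$, choosing the number so that the total $m$ is congruent to $n-1$ modulo 2. Call these the *final* vectors. Put
$$c_j=(-1)^j(1,j,\dots,j^r),\qquad a_j=(c_j,K^jb_j)\in\mathbb Q^n,$$
where $K$ is a sufficiently large square.

Divide the zero rows into $N$ groups of $r$ rows. For a group $G$, put $f_G(\tau)=\prod_{e\in G}(\tau-2e+1)$. Consider the polynomially many points
$$\langle f,x\rangle=(K^{2rN+1/2}f,\ x),\qquad f\in\{1\}\cup\{\pm f_G-\tfrac12\}_G,\quad x\in\{x^0\}\cup\{x^p,\bar x^p\}_p,$$
where polynomials stand for their coefficient vectors. For large $K$, such a point has on $a_j$ the sign of $(-1)^jf(j)$ if $j\le2rN$, and the sign of $(b_j,x)$ otherwise.

Finally, put the $a_j$ into general position by successive generic choices. Make them small enough to preserve these signs and to create no new patterns.

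**4. The excess is at most $t$.** Split a pattern as in Lemma 5. By Lemma 1, the initial segment has sum at most $r+1$. If the remainder contains only final vectors, its sum is at most $g+1$. Otherwise it consists of at most one half of a pair, some whole pairs, and all final vectors. By Lemma 4(b), the whole pairs and the final vectors contribute at most

- $2(\kappa+d)+g+1$, if $\hat\sigma$ has at most $\kappa+d$ nonzero entries;
- $2(g+2\Delta)+4(\kappa+d+1)-g$, if it has more and $x_1>0$;
- $4\Delta+4(\kappa+d+1)+g+1$, if it has more and $x_1<0$.

Here $\hat\sigma$ and $x$ refer to the pattern of the $b_j$. In every case the total sum is at most
$$n-1+g+4\kappa+10\Delta+10\le n-1+g+24\kappa\le n-1+2t.$$
So we have an instance of MCLE$(n,t)$.

**5. The case 'Yes'.** Let $Ty=\mathbf 1$. Summing the rows shows that $y$ has $N_0$ ones. The $N$ columns $(p,i)$ with $y_p=1$ sum to 1 on every row of every sheet. Match these columns with the $N$ groups. Take the point $\langle1,x^0\rangle$ and, for each selected column $l$ with group $G$, the two points
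$$\langle f_G-\tfrac12,\ x^l\rangle\qquad\text{and}\qquad\langle-f_G-\tfrac12,\ \bar x^l\rangle.$$

The first point has signs $(-1,1)$ on each pair and sign $1$ on the final vectors. The other two points together contribute:

- $(2,0)$ on the zero rows in $G$, and nothing on the other zero rows;
- $(2U_{el},0)$ on each row $e$ of a sheet;
- nothing on the final vectors.

So the signs sum to 1 on every inequality. This is a committee of $2N+1$ elements.

**6. The case 'No'.** A committee of $q$ elements gives patterns $\sigma^1,\dots,\sigma^q$ with $\sum_i\hat\sigma^i_e\ge1$ for all $e\in[M]$. We claim that
$$\hat\sigma^i\le u^i+z^i,\qquad z^i\ge0,\qquad\|z^i\|_1\le n/2+12\kappa, \tag{7}$$
where $u^i$ is zero or, up to sign, a column of $U$ restricted to a union of whole sheets.

Split $\sigma^i$ as in Lemma 5. By Lemma 1, the pairs in the initial segment contribute at most $(r+1)/2$ to $z^i$. A divided pair contributes at most 1. By Lemma 4(b), on the remaining rows $\hat\sigma^i$ is zero or a signed column restricted to an interval, apart from at most $\kappa+d+1$ entries. Each of these entries contributes at most 2. Removing the incomplete sheets from the interval contributes at most $2\Delta$. The total is at most $n/2+2\kappa+5\Delta+5$, which proves (7).

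On each sheet, $\sum_iu^i$ equals $Ty$ for an integer vector $y$. Each column occurs in $PR$ sheets, so the norms $\|y\|_1$ add up to at most $qPR$. Sum (4) over the sheets and add the zero rows. Using (7), we obtain
$$rN+\Big(1-\frac1L\Big)gN-\frac{qg}L\ \le\ \sum_{e=1}^M\Big(1-\sum_iu^i_e\Big)_+\ \le\ q\Big(\frac n2+12\kappa\Big).$$
By (6),
$$q\ \ge\ 2N\,\frac{r+(1-1/L)g}{n+26g/L}\ \ge\ 2N\,\frac{n+2t-52t/L}{n+52t/L}.$$

**7. The ratio.** Matrices with bounded $N_0$ have bounded size, so the problem of Lemma 2 remains NP-hard when $N$ exceeds any prescribed constant. Comparing steps 5 and 6 shows that, unless $P=NP$,
$$\rho(n,t)\ \ge\ 1+\frac{2t-104t/L}{n+52t/L}\ \ge\ 1+\frac{2(1-53/L)\,t}{n-1+53t/L},$$
where we used $t\ge L$. Since $53/L\le106\,\nu^{-\alpha}$, the theorem follows. ∎

**Remark.** Since $n$ is fixed, all maximal feasible subsystems of our instances can be listed in polynomial time. Theorems 3 and 4 therefore remain true when this list is supplied with the input.

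## Conclusion

In every fixed dimension $n\ge3$, the Minimum Committee problem for systems in general position is polynomially solvable at excess 0 and NP-hard at excess 1. Unless $P=NP$, the term $2t/(n-1)$ in Khachay's estimate is asymptotically optimal when $t\to\infty$ and $t=o(n^{1+\alpha})$. We have not determined the threshold outside this range. In particular, the value of $\rho(3,1)\le2$ is left open.
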